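\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\underline{B}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Bits}{\mathit{Bits}}
\newcommand{\Cons}{\mathit{Cons}}

\title{A One-Lemma Proof of the Equivalence of Structural Resolution
and SLD-Resolution for Non-overlapping Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Komendantskaya proved that structural resolution and
SLD-resolution are operationally equivalent for Horn clause programs
whose heads do not overlap and whose term-matching reductions terminate.
We derive both directions of their theorem from one elementary lemma,
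which moves a matching step to the front of an SLD-derivation without
changing any other unifier. The proof needs neither confluence nor a
comparison of normal forms, and it allows existential variables. It shows
that, for every non-overlapping program, the finite structural derivations
end in exactly those goals that SLD-resolution can reach and that admit no
matching step, with the same computed substitutions. Termination of
term-matching serves only to extend a given derivation to such a goal.
\end{abstract}

\section{Introduction}
\label{intro}

A step of SLD-resolution does two things: it instantiates a goal, and it
replaces one atom of the goal by the body of a clause. Structural
resolution~\cite{JKK15} performs these actions separately. It replaces
atoms by term-matching ($\to$) for as long as it can, and only then may it
instantiate the goal ($\hookrightarrow$). SLD-resolution ($\leadsto$) need
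not respect this order.

\begin{example}\label{ex:bits}
The following program describes streams of bits:
\[
\kappa_1 :\ \Rightarrow \Bit(0) \qquad
\kappa_2 :\ \Rightarrow \Bit(1) \qquad
\kappa_3 : \forall x.\forall y.\ \Bit(x), \Bits(y)
           \Rightarrow \Bits(\Cons(x,y)).
\]
SLD-resolution may bind $u$ to $1$ in the goal below, although $\kappa_3$
already matches the second atom:
\[
\{\Bit(u), \Bits(\Cons(u,v))\} \leadsto \{\Bits(\Cons(1,v))\}
\leadsto \{\Bit(1), \Bits(v)\} \leadsto \{\Bits(v)\}.
\]
Structural resolution has to use $\kappa_3$ first. It still reaches the
same goal with the same binding:
\begin{align*}
\{\Bit(u), \Bits(\Cons(u,v))\}
 &\to \{\Bit(u), \Bit(u), \Bits(v)\}
  \hookrightarrow \{\Bit(1), \Bit(1), \Bits(v)\}\\
 &\to \{\Bit(1), \Bits(v)\} \to \{\Bits(v)\}.
\end{align*}
\end{example}

When do the two kinds of resolution agree in this way? Fu and
Komendantskaya~\cite{FK17} formalise them as reduction systems, called
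\emph{LP-Unif} and \emph{LP-Struct}, and call term-matching reduction
\emph{LP-TM}. Their main operational result~\cite[Theorem~9]{FK17} says
that LP-Unif and LP-Struct simulate each other if the clause heads do not
overlap and LP-TM terminates. Its proof normalises the atoms of a goal
before and after a unification step and compares the results.

In this paper we avoid that comparison. We first extend the LP-Unif
derivation until no matching step is left, and then sort its steps. Every
matching step that LP-Struct demands already occurs somewhere in the
extended derivation. Such a step binds no variable of the goal, so it can
be moved forward without affecting the others. The same move proves the
converse simulation.

The argument is self-contained and is divided as follows.
\begin{itemize}
\item Section~\ref{pre} recalls the reduction systems.
\item Section~\ref{equiv} proves the reordering lemma and uses it to
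characterise the goals that LP-Struct reaches for a non-overlapping
program. Adding LP-TM termination gives the theorem of Fu and
Komendantskaya. Their companion result on derivations that cannot be
continued~\cite[Theorem~8]{FK17} is a special case of the characterisation.
\end{itemize}
Section~\ref{rw} credits earlier work, and Section~\ref{concl} concludes.

\section{Resolution as Reduction}
\label{pre}

This section fixes the definitions, which are those of~\cite{FK17}.
A \emph{program} $\Phi$ is a set of Horn clauses
$\kappa : \forall \underline{x}.\ \B \Rightarrow C$, with body
$\B = B_1,\dots,B_m$ and head $C$. Variables of the body that are absent
from the head are \emph{existential}. A \emph{goal} is a finite multiset of
atoms, and a comma denotes multiset union. We fix $\Phi$ and omit the
prefix ``$\Phi \vdash$'' from reductions.

\begin{definition}[Reductions]
A step from a goal $R, A$ selects the occurrence $A$ and a renamed copy
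$\B \Rightarrow C$ of a clause. There are three kinds of step:
\[
\begin{array}{lll}
\text{LP-Unif:} & R, A \ \leadsto\ \gamma R, \gamma\B
  & \text{if $C$ and $A$ unify with unifier $\gamma$;}\\[2pt]
\text{Substitutional:} & R, A \ \hookrightarrow\ \gamma R, \gamma A
  & \text{if $C$ and $A$ unify with unifier $\gamma$;}\\[2pt]
\text{LP-TM:} & R, A \ \to\ R, \sigma\B
  & \text{if $A = \sigma C$, where $\sigma$ binds only variables of $C$.}
\end{array}
\]
\end{definition}

The copies used along a path share no variables with each other or with the
initial goal. The unifier $\gamma$ is an output of the usual unification
algorithm on $C = A$. It involves only variables of $C$ and $A$, and it is
the matcher $\sigma$ whenever $A = \sigma C$.\footnote{In this case every
equation produced by the algorithm of~\cite[Section~2]{FK17} has the form
$s = \sigma s$, so the solved form is $\sigma$.} Hence \emph{the LP-TM
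steps are exactly the LP-Unif steps whose selected atom is an instance of
the chosen head.}

The \emph{state} of a path, written as a subscript, is the composition of
its unifiers. As in~\cite{FK17}, matchers are dropped from the state, since
the variables they bind occur in no goal of the path.

An atom is \emph{matchable} if it is an instance of a clause head. A goal
is \emph{normal} if it has no matchable atom, and $\to^\mu$ denotes LP-TM
reduction to a normal goal.

\begin{definition}[LP-Struct]
\label{def:struct}
We write $G \Rrightarrow_\theta H$ if there is a finite path
\[
G \to^\mu \cdot \hookrightarrow \cdot \to^\mu \cdots
  \hookrightarrow \cdot \to^\mu H
\]
with state $\theta$ and zero or more $\hookrightarrow$-steps. In other
words, the path consists of $\to$-steps and $\hookrightarrow$-steps, each
$\hookrightarrow$-step starts at a normal goal, and $H$ is normal.
\end{definition}

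By the convention of~\cite[Section~4]{FK17}, the notation
$G\ (\to^\mu \cdot \hookrightarrow^1)^*\ H$ stands for such a path or for
the empty path.

\begin{definition}
$\Phi$ is \emph{non-overlapping} if the heads of distinct clauses have no
common instance. It is \emph{LP-TM terminating} if every $\to$-path is
finite.
\end{definition}

A unifier $\gamma$ of $C$ and $A$ satisfies $\gamma A = \gamma C$ and fixes
the existential variables. By the definitions, therefore, the step and the
pair of steps
\begin{equation}\tag{$*$}\label{split}
R, A \ \leadsto\ \gamma R, \gamma\B
\qquad\text{and}\qquad
R, A \ \hookrightarrow\ \gamma R, \gamma A \ \to\ \gamma R, \gamma\B
\end{equation}
are interchangeable and have the same state. Here all steps use the same
clause and the same occurrence. The copy on the left has the head variables
of the $\hookrightarrow$-step and the existential variables of the
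$\to$-step; the other variable names on the right affect nothing and may be
chosen fresh. We say that we \emph{split} the step or \emph{merge} the pair.

\section{LP-Struct and LP-Unif}
\label{equiv}

In this section we prove the equivalence. The only lemma says that an
available matching step can be done first.

\begin{lemma}[Matching First]
\label{first}
Let $\Phi$ be non-overlapping, let $A$ be matchable, and let $H$ be normal.
Any path $R, A \leadsto^*_\theta H$ can be reordered so that it begins with
an LP-TM step at $A$. Its length, clause copies, state and final goal are
unchanged.
\end{lemma}

\begin{proof}
Let $A$ be an instance of the head of $\kappa$. All instances of $A$ are
matchable and $H$ is normal, so the path selects this occurrence at some
point:
\[
R, A \ \leadsto^*\ R', \delta A \ \leadsto\ G \ \leadsto^*\ H,
\]
where the middle step selects $\delta A$, and $\delta$ is the composition
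of all earlier unifiers. The head used by the middle step unifies with an
instance of the head of $\kappa$. By non-overlap, the step uses a copy
$\B \Rightarrow C$ of $\kappa$. Write $A = \sigma C$, with $\sigma$ the
matcher. The copy is fresh for $\delta$, so $\delta\sigma$ sends $C$ to
$\delta A$ and fixes the existential variables. Thus the middle step is an
LP-TM step, and $G = R', \delta\sigma\B$.

The earlier steps never select $A$; they only carry it along. They can
carry $\sigma\B$ instead, with the same selected atoms, copies and
unifiers:
\[
R, A \ \to\ R, \sigma\B \ \leadsto^*\ R', \delta\sigma\B
\ \leadsto^*\ H. \qedhere
\]
\end{proof}

Applying the lemma from left to right turns an LP-Unif path into an
LP-Struct path. Applying it from right to left does the reverse.

\begin{theorem}[Goals Reached by LP-Struct]
\label{reach}
Let $\Phi$ be non-overlapping. Then $G \Rrightarrow_\theta H$ if and only
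if $G \leadsto^*_\theta H$ and $H$ is normal.
\end{theorem}

\begin{proof}
\emph{If.} Scan the LP-Unif path from left to right. If the current goal is
not normal, apply Lemma~\ref{first} to the rest of the path, and pass the
resulting LP-TM step. If it is normal, split the next step
by~\eqref{split}, and pass both halves. Either way the unscanned part
becomes one step shorter. At the end only $\to$-steps and
$\hookrightarrow$-steps remain, and each $\hookrightarrow$-step starts at a
normal goal.

\emph{Only if.} The goal $H$ is normal by definition. Let
$R, A \hookrightarrow \gamma R, \gamma A$ be the last
$\hookrightarrow$-step of the path. What follows it is an LP-Unif path to
$H$, and $\gamma A$ is matchable. By Lemma~\ref{first} we can make the next
step an LP-TM step at $\gamma A$. By non-overlap the two steps use the same
clause, so they merge by~\eqref{split}. Repeat until no
$\hookrightarrow$-step is left.

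None of these operations changes $G$, $H$ or $\theta$.
\end{proof}

We now obtain~\cite[Theorem~9]{FK17}.

\begin{theorem}[Equivalence of LP-Struct and LP-Unif]
\label{main}
Let $\Phi$ be non-overlapping and LP-TM terminating.
\begin{enumerate}
\item If $G \leadsto G'$, then there is a goal $H$ with
  $G\ (\to^\mu \cdot \hookrightarrow^1)^*\ H$ and $G' \to^* H$.
\item If $G\ (\to^\mu \cdot \hookrightarrow^1)^*\ H$, then
  $G \leadsto^* H$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By termination, $G' \to^* H$ for some normal $H$. Then
$G \leadsto^* H$, and Theorem~\ref{reach} applies.

2. This is trivial for the empty path, and otherwise follows from
Theorem~\ref{reach}.
\end{proof}

The proof of part~1 works unchanged for a path $G \leadsto^*_\theta G'$ of
any length, and gives $G \Rrightarrow_\theta H$. So, under the same two
hypotheses, LP-Struct computes the state of every finite prefix of an
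infinite LP-Unif derivation.

The next statement is~\cite[Theorem~8]{FK17}. A goal admits no LP-Unif step
precisely when none of its atoms unifies with a clause head, which is also
precisely when it admits neither a $\to$-step nor a $\hookrightarrow$-step.

\begin{corollary}
\label{final}
Let $\Phi$ be non-overlapping, and let $H$ admit no LP-Unif step. Then
$G \leadsto^*_\theta H$ if and only if $G \Rrightarrow_\theta H$. In
particular, for $H = \emptyset$, the two systems succeed on the same goals
with the same answers.
\end{corollary}

\begin{proof}
Such a goal $H$ is normal, so Theorem~\ref{reach} applies.
\end{proof}

\subsection{Discussion}

\textit{What has become simpler.}
The proof of part~1 of Theorem~\ref{main} in~\cite{FK17} forms the LP-TM
normal forms $[A]$ and $[\gamma A]$ of each unselected atom $A$, and passes
from one to the other at the substitutional step. That step produces
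$\gamma[A]$, which need not be normal: in Example~\ref{ex:bits}, take
$A = \Bits(\Cons(u,v))$ and $\gamma = [1/u]$. Written out in full, that
comparison rests on the identity $[\gamma[A]] = [\gamma A]$. This in turn
uses uniqueness of normal forms, which holds only up to renaming when there
are existential variables, and a substitution lemma with a side condition
on variables~\cite[Lemma~9]{FK17}. Part~2 uses a separate rearrangement of
matching steps, and Corollary~\ref{final} is obtained through three further
lemmas~\cite[Lemmas~6--8]{FK17}.

Lemma~\ref{first} replaces all of this. We choose one final goal and never
change it, so no two normal forms are compared and every equality is
literal. The only calculation with substitutions is that $\delta\sigma$
matches $C$ to $\delta A$.

\textit{The hypotheses.}
Non-overlap cannot be dropped from Theorem~\ref{reach}, as an example
of~\cite{FK17} shows. With the clauses $\Rightarrow P(K)$ and
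$Q(x) \Rightarrow P(x)$, LP-Unif reduces $\{P(x)\}$ to $\emptyset$, whereas
LP-Struct is stuck at $\{Q(x)\}$.

Termination cannot be dropped from part~1 of Theorem~\ref{main}. With the
single clause $P(S(x)) \Rightarrow P(x)$ we have
$\{P(x)\} \leadsto \{P(S(x))\}$. The first goal has no normal form, so only
the empty path is available, and the second goal does not reduce to the
first.

Finally, part~2 depends on the convention of~\cite{FK17} that a nonempty
LP-Struct path ends in a normal goal. In Example~\ref{ex:bits} we have
$\{\Bit(u)\} \hookrightarrow \{\Bit(0)\}$, and no LP-Unif path joins these
goals.

\section{Related Work}
\label{rw}

\textit{Structural Resolution.}
Johann, Komendantskaya and Komendantskiy~\cite{JKK15} present structural
resolution in terms of trees; see also~\cite{KJS15}. The reduction systems,
Theorem~\ref{main} and Corollary~\ref{final} are due to Fu and
Komendantskaya~\cite{FK15a,FK15b,FK17}, and we know of no proof of
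Theorem~\ref{main} earlier than ours apart from theirs. They also observed
that LP-TM steps are LP-Unif steps, and they used the
factorisation~\eqref{split}. The rearrangement invoked
in~\cite[Lemma~6]{FK17} is the case of Lemma~\ref{first} in which the whole
path consists of LP-TM steps. What we add is that the rearrangement works
across unification steps as well, and that it then proves both directions.

Li~\cite[Section~4]{Li17} outlines soundness and completeness of a more
liberal structural resolution, obtaining completeness by splitting
SLD-steps as in~\eqref{split}. In that system a goal need not be normal
before a substitutional step, so the ordering constraint treated here does
not arise.

\textit{Switching Lemmas.}
Reordering SLD-derivations is a classical idea. The Switching Lemma
exchanges two adjacent steps of a refutation and yields the independence of
the computation rule~\cite[\S 9]{Llo87}. Naish~\cite{Nai12}, for example,
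applies it repeatedly to select a preferred class of atoms first. The
``if'' direction of Theorem~\ref{reach} follows this pattern. The general
Switching Lemma has to construct new most general unifiers, and it
preserves answers only up to renaming. We do not use it, since moving a
matching step leaves the other unifiers as they are.

\textit{Normalising Narrowing.}
Rewriting a goal to normal form between unification steps is also a
familiar strategy in functional logic programming; see
Hanus~\cite{Han92}. Our argument needs no result from that theory.

\section{Conclusions}
\label{concl}

For a non-overlapping program, an SLD-derivation that ends in a normal goal
can be sorted so that matching has priority. Once its remaining steps are
split, it is a structural derivation, and the same reordering lemma gives
the converse. When LP-TM terminates, every finite SLD-derivation extends to
a normal goal, and the equivalence theorem of Fu and Komendantskaya
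follows.

\end{document}
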